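# Limit Shapes of Pseudospectra at an Isolated Point of the Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the component of the $\epsilon$-pseudospectrum that contains an isolated spectral point of a Hilbert space operator, rescaled to have radius one. For a matrix it tends to a disk as $\epsilon\to0$. For every prescribed decay bound on the singular values of the quasinilpotent part, we determine all sets that occur as its limit, when the limit exists. They are the unions of rotated and dilated copies of one explicit petal. In the trace class they are the unions of disks containing the spectral point, and for compact operators they are all star-shaped sets. No positive bound on the singular values guarantees that the limit exists. We also find the best exponent in Carleman's resolvent inequality for quasinilpotent operators in every Schatten class $S_p$, $0<p<\infty$.

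## 1. Introduction

Pseudospectra record how far the spectrum of an operator can move under small perturbations; the standard reference is [17]. Gong, Meyerson, Meza, Stoiciu and Ward [6] showed that each component of the $\epsilon$-pseudospectrum of a matrix is asymptotically a disk about an eigenvalue. They also bounded the size of the pseudospectra of finite rank operators. They ended by asking whether, for more general operators, the bounded components still shrink to the spectrum as unions of disks.

In this paper we answer that question at isolated points of the spectrum, where it can be made precise by rescaling. In general the answer is negative. It is replaced by a complete classification of the possible limits, governed by a single number attached to the singular values.

Section 2 gives the definitions, reviews earlier work and proves a resolvent estimate. Section 3 treats the Wiener–Hopf and Toeplitz operators from which our examples are built. The main result is Theorem 4.1 in Section 4. Given a positive sequence $t_n\downarrow0$, it lists all limit shapes at an isolated spectral point whose quasinilpotent part has singular values at most $t_n$. We apply it to Schatten classes, to the trace class and to arbitrary compact operators.

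In Section 5 we show that, under any such bound, one quasinilpotent operator can have every continuum of radius one through the origin as a subsequential limit. Section 6 turns from shape to size. It determines, up to a factor depending only on $p$, the largest resolvent norm of a quasinilpotent operator with given $S_p$ norm.

## 2. Pseudospectra near an Isolated Point

### 2.1. Motivation and Definitions

Let $A$ be a closed operator on a complex Hilbert space, and let
$$\sigma_\epsilon(A)=\sigma(A)\cup\{z:\|(z-A)^{-1}\|>1/\epsilon\}.$$
Let $\lambda$ be an isolated point of $\sigma(A)$. Choose $\delta>0$ so that the closed disk of radius $\delta$ about $\lambda$ contains no other spectral point. For small $\epsilon$ its boundary misses $\sigma_\epsilon(A)$. By the maximum principle, $\sigma_\epsilon(A)\cap B(\lambda,\delta)$ is then connected, and we denote it by $\sigma_\epsilon(A)\restriction_\lambda$.

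The *radius* of a bounded set is the supremum of $|z|$ on it. *Star-shaped* always means with respect to $0$.

**Definition 2.1.** Let $r(\epsilon)$ be the radius of $\sigma_\epsilon(A)\restriction_\lambda-\lambda$, and let $K_\epsilon$ be the closure of this set divided by $r(\epsilon)$. If $K_\epsilon$ converges in the Hausdorff metric to a compact set $K$ as $\epsilon\to0$, we call $K$ the *limit shape* of $A$ at $\lambda$.

The *quasinilpotent part* $Q$ of $A$ at $\lambda$ is the restriction of $A-\lambda$ to the range of the Riesz projection $\Pi$ at $\lambda$. As $z\to\lambda$,
$$\|(z-A)^{-1}\|\le\|\Pi\|\,\|(z-\lambda-Q)^{-1}\|+O(1).\tag{2.1}$$

**Definition 2.2.** For $0<p<\infty$ the *$p$-petal* is
$$P_p=\{re^{i\theta}:\ |\theta|\le\pi/(2p),\ 0\le r\le(\cos p\theta)^{1/p}\}.$$
Let $P_0$ be the closed unit disk and $P_\infty=[0,1]$. A *$p$-flower* is a compact set of radius one that is a union of sets $aP_p$, $a\in\mathbb C$.

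Thus $P_{1/2}$ is bounded by a cardioid, $P_1$ is the disk with diameter $[0,1]$, and $P_2$ is one lobe of a lemniscate. For $p=1$ the word "flower" comes from convex geometry [11]. The only $0$-flower is $P_0$. The $\infty$-flowers are the compact star-shaped sets of radius one.

**Definition 2.3.** The *exponent* of a positive nonincreasing sequence $t_n\to0$ is
$$\liminf_{n\to\infty}\frac{\log n}{\log(1/t_n)}\in[0,\infty].$$

We write $s_n(A)$ for singular values and $\|A\|_p^p=\sum s_n(A)^p$. Standard facts about them are used as in [5, 16]. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Earlier Results

At an eigenvalue of a matrix the limit shape is $P_0$ [6, Theorem 4.2]. The same holds at any pole of the resolvent, by its Laurent expansion.

The closest other work on shapes is due to Pal and Yakubovich [13, Theorem 4.1]. Given finitely many nested domains containing $0$, they construct a nilpotent matrix whose pseudospectra at suitable levels interlace with those domains. Their theorem involves neither singular values nor the limit $\epsilon\to0$. We adapt their use of direct sums in Section 5. Pseudospectra of truncated Wiener–Hopf operators were studied by Reddy [14].

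Results on size begin with Carleman [3]. For quasinilpotent $A\in S_p$ one has
$$\|(I-A)^{-1}\|\le\exp(a_p\|A\|_p^p+b_p),\tag{2.2}$$
and Carleman's inequality gives $a_2=b_2=\frac12$. See [2, 4] for other $p$, and [7] for general singular value decay. Optimal coefficients in a Hilbert–Schmidt limit of variable-exponent classes are studied in [10]. We have not found the least admissible $a_p$ for general $p$ in the literature.

### 2.3. A Resolvent Estimate

The following tool combines Weyl's inequality with Cartan's averaging identity. For the value distribution approach to resolvents, see Nevanlinna [12].

**Lemma 2.4.** *Let $A$ be compact and quasinilpotent, and put $N(r)=\sum_j\log^+(s_j(A)/r)$. Let $f(z)=\langle(z-A)^{-1}x,y\rangle$ and $\kappa=\|x\|\|y\|$. Then, for $r>0$,*
$$\frac1{2\pi}\int_0^{2\pi}\log^+|f(re^{i\theta})|\,d\theta\le N(r)+\log(1+\kappa/r).\tag{2.3}$$
*Consequently, for $|z|=2r$,*
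$$\log\|(z-A)^{-1}\|\le3N(r)+3\log(1+1/r).\tag{2.4}$$

*Proof.* Put $B=A+\langle\cdot,y\rangle x$. The zeros of $1-f$ in $\mathbb C\setminus\{0\}$ are the nonzero eigenvalues $\mu_j$ of $B$, with multiplicity (the Weinstein–Aronszajn formula [8, IV.6]). Order them by decreasing modulus.

Let $\pi_k=s_1(A)\cdots s_k(A)$ and $\pi_0=1$, so that $\pi_k\le r^ke^{N(r)}$. The product $s_1(B)\cdots s_k(B)$ is the supremum of $|\det(U^*BW)|$ over isometries $U,W$ defined on $\mathbb C^k$. The identity $\det(M+ab^*)=\det M+b^*\operatorname{adj}(M)a$ and Weyl's inequality therefore give
$$|\mu_1\cdots\mu_k|\le\pi_k+\kappa\pi_{k-1}\le r^ke^{N(r)}(1+\kappa/r).$$
Since $f(\infty)=0$, Jensen's formula shows that the mean of $\log|1-f|$ over $|z|=r$ is $\sum\log^+(|\mu_j|/r)$. This is at most the right side of (2.3).

Replace $x$ by $\omega x$ and average over $|\omega|=1$. The mean of $\log|1-\omega f|$ in $\omega$ is $\log^+|f|$, which proves (2.3). For (2.4), take unit vectors and apply Poisson's inequality to $\log^+|f|$ in $\{|z|>r\}\cup\{\infty\}$. ∎

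## 3. Pseudospectra of Wiener–Hopf Operators

Let $\hat f(s)=\int e^{-sx}f(x)\,dx$. For a bounded function $F$ on the imaginary axis, let $T_L(F)$ be the compression to $L^2(0,L)$ of the multiplier $\hat f\mapsto F\hat f$. Then
$$\|T_L(F)\|\le\|F\|_\infty,\qquad\|T_L(F)\|_2^2\le\frac L{2\pi}\int|F(i\xi)|^2d\xi.\tag{3.1}$$
If $F$ is bounded and analytic in $\operatorname{Re}s>0$, the multiplier preserves both $L^2(0,\infty)$ and $L^2(L,\infty)$. Hence $T_L$ is multiplicative on such symbols.

**Proposition 3.1.** *Let $F$ be bounded and analytic in $\operatorname{Re}s>0$, let $T=T_L(F)$, and let $\gamma>0$.*

1. *If $|z-F(s)|\ge\eta>0$ for $\operatorname{Re}s\ge\gamma$, then $z\notin\sigma(T)$ and $\|(z-T)^{-1}\|\le e^{\gamma L}/\eta$.*
2. *If $z=F(s_0)\notin\sigma(T)$ with $\operatorname{Re}s_0=\gamma$, then $\|(z-T)^{-1}\|\ge(e^{2\gamma L}-1)^{1/2}/E$, where*
$$E^2=\frac\gamma\pi\int\frac{|z-F(i\xi)|^2}{|i\xi-s_0|^2}\,d\xi\le4\|F\|_\infty^2.$$
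3. *If $F$ has no zeros, then $\|T\|_p^p\le\frac L{2\pi}\int|F(i\xi)|^pd\xi$ for every $p>0$.*

*Proof.* (1) We have $e^{-\gamma x}Te^{\gamma x}=T_L(F(\cdot+\gamma))$, and multiplication by $e^{\gamma x}$ has condition number $e^{\gamma L}$.

(2) The function $k(x)=e^{-\bar s_0x}$ on $(0,\infty)$ represents evaluation of $\hat f$ at $s_0$. Hence $T_\infty(z-F)^*k=0$. Split $k=k_1+k_2$, with $k_1$ supported in $(0,L)$ and $k_2$ in $(L,\infty)$. Then $(z-T)^*k_1=-T_\infty(z-F)^*k_2$.

Since $|\hat k_2(i\xi)|=e^{-\gamma L}/|i\xi-s_0|$, the squared norm of this vector is at most $e^{-2\gamma L}E^2/(2\gamma)$. On the other hand, $\|k_1\|^2=(1-e^{-2\gamma L})/(2\gamma)$.

(3) For $p\ge2$, interpolate in (3.1). In general, choose an integer $m$ with $mp\ge2$, write $T=T_L(F^{1/m})^m$, and use Hölder's inequality for Schatten norms. ∎

For $\phi\in H^\infty(\mathbb D)$, let $T^{(n)}(\phi)$ be the $n\times n$ lower triangular Toeplitz matrix whose first column consists of the first $n$ Taylor coefficients of $\phi$. The map $T^{(n)}$ is contractive and multiplicative, and $T^{(n)}(\phi)$ is nilpotent if $\phi(0)=0$. The proof of (3) also gives, for $\phi$ without zeros,
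$$\|T^{(n)}(\phi)\|_p^p\le\frac n{2\pi}\int_0^{2\pi}|\phi(e^{i\theta})|^pd\theta.\tag{3.2}$$

## 4. Asymptotic Union of Petals Theorem

**Theorem 4.1.** *Let $t_n\to0$ be a positive nonincreasing sequence with exponent $p\in[0,\infty]$.*

1. *Suppose that a closed Hilbert space operator $A$ has a limit shape $K$ at an isolated spectral point. Then $K$ is star-shaped. If the quasinilpotent part $Q$ satisfies $s_n(Q)\le t_n$ for all $n$, then $K$ is a $p$-flower.*
2. *Every $p$-flower is the limit shape at $0$ of a compact quasinilpotent operator $A$ with $s_n(A)\le t_n$ for all $n$.*

The proof borrows rescaled limits of subharmonic functions, trigonometric convexity and proximate orders from the theory of entire functions [1, 9]. We cannot use the usual indicator function in part (1), because we assume only that level sets converge. The resolvent norm may grow irregularly.

*Proof.* **Necessity.** We may assume $\lambda=0$. For $|w|\ge1/\delta$ put
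$$u(w)=\log\|(w^{-1}-A)^{-1}\|,\qquad M(\tau)=\max_{|w|=e^\tau}u(w).$$
The function $u$ is continuous and subharmonic, and $u(w)\ge\log|w|$. So $M$ is convex, and its right derivative $M'$ is positive for large $\tau$.

For small $\epsilon$ we have $r(\epsilon)=e^{-\tau}$, where $M(\tau)=\log(1/\epsilon)$. Write $K(\tau)$ for $K_\epsilon$. It is the closure of the set of $z$ with $u(e^\tau/z)>M(\tau)$, and $K(\tau)\to K$ as $\tau\to\infty$.

*Step 1: $K$ is star-shaped.* Pseudospectra are nested, so $e^{-s}K(\tau+s)\subseteq K(\tau)$ for $s>0$. In the limit, $e^{-s}K\subseteq K$. This settles the case $p=\infty$, so from now on $p<\infty$.

For $w\ne0$ define
$$g(w)=\max\{c\ge0:c/w\in K\}.$$
This function is upper semicontinuous and positively homogeneous of degree one, and $0\le g(w)\le|w|$. Fix $s\in\mathbb R$ and a sequence $\tau_k\to\infty$. The convergence $K(\tau_k+s)\to K$ has two consequences.

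* **(a)** If $g(w)<e^s$, then $u(e^{\tau_k}w')\le M(\tau_k+s)$ for all large $k$ and all $w'$ in a fixed neighborhood of $w$.
* **(b)** If $g(w)\ge e^s$, there are $w_k\to w$ with $u(e^{\tau_k}w_k)>M(\tau_k+s)$.

*Step 2: choice of scales.* Fix $q>p$. We claim that some sequence $\tau_k\to\infty$ satisfies
$$M'(\tau_k+1)\le e^qM'(\tau_k).\tag{4.1}$$
Otherwise $M(\tau)\ge ce^{q\tau}$ for all large $\tau$.

Take $q_1\in(p,q)$. There are infinitely many $n$ with $t_n\le n^{-1/q_1}$. For these $n$ and $r=n^{-1/q_1}$, the function $N$ of Lemma 2.4, applied to $Q$, satisfies $N(r)\le r^{-q_1}\log^+(t_1/r)$. By (2.1) and (2.4), $M(\tau)\le C\tau e^{q_1\tau}$ for arbitrarily large $\tau$. This contradiction proves the claim.

*Step 3: $g^{q'}$ is subharmonic on $\mathbb C\setminus\{0\}$ for every $q'>q$.* By (4.1), the convex functions
$$s\mapsto\frac{M(\tau_k+s)-M(\tau_k)}{M'(\tau_k)},\qquad0\le s\le1,$$
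have slopes in $[1,e^q]$. After passing to a subsequence, they converge uniformly to a convex function $\Theta$ with $\Theta(0)=0$ and slopes in $[1,e^q]$. Put
$$v_k(w)=\max\Big\{0,\frac{u(e^{\tau_k}w)-M(\tau_k)}{M'(\tau_k)}\Big\},\qquad v(w)=\limsup_{k\to\infty,\ w'\to w}v_k(w').$$
On the open set $\{w\ne0:g(w)<e\}$, (a) shows that the subharmonic functions $v_k$ are locally bounded above for large $k$. Hence $v$ is subharmonic there, being the decreasing limit of the upper semicontinuous regularizations of $\sup_{k\ge j}v_k$. Together, (a) and (b) identify it on this set:
$$v(w)=\Theta(\log^+g(w)).\tag{4.2}$$

The function $\log\Theta'$ is nondecreasing and increases by at most $q$ on $(0,1)$. So there is $s_0\in(0,1)$ at which $\Theta'$ is differentiable and $\Theta''(s_0)\le q\Theta'(s_0)$. Since $q'>q$, for $s$ near $s_0$ we have
$$\Theta(s)\le\Theta(s_0)+\Theta'(s_0)\frac{e^{q'(s-s_0)}-1}{q'}.\tag{4.3}$$

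Recall that an upper semicontinuous function is subharmonic if and only if every $C^2$ function touching it locally from above has nonnegative Laplacian at the point of contact. Let $\chi$ touch $g^{q'}$ from above at $w_0$. If $g(w_0)=0$, then $\chi$ has a local minimum at $w_0$, so $\Delta\chi(w_0)\ge0$.

Otherwise, by homogeneity, we may rescale so that $g(w_0)=e^{s_0}$. Near $w_0$, the number $(\log\chi)/q'$ is close to $s_0$ and is at least $\log^+g$. Thus (4.2) and (4.3) give
$$v\le\Theta(s_0)+\Theta'(s_0)\frac{e^{-q's_0}\chi-1}{q'}$$
near $w_0$, with equality at $w_0$. As $v$ is subharmonic and $\Theta'(s_0)>0$, we obtain $\Delta\chi(w_0)\ge0$.

Since $q>p$ was arbitrary, $g^q$ is subharmonic for every $q>p$. If $p>0$, then $g^p$ is subharmonic too, being their locally uniform limit as $q\downarrow p$.

*Step 4: if $q>0$ and $g^q$ is subharmonic, then $K$ is a $q$-flower.* Let $h(\theta)=g(e^{i\theta})^q$. Then $\nu=h''+q^2h$ is a positive measure on $\mathbb R$. It follows that $h$ agrees almost everywhere with a continuous function. It does so everywhere, because subharmonic functions that agree almost everywhere are equal.

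Fix $\theta_1$ with $h(\theta_1)>0$. Variation of constants gives
$$h(\theta)=c\cos q(\theta-\theta_0)+\frac1q\int_{\theta_1}^\theta\sin q(\theta-\vartheta)\,d\nu(\vartheta),$$
where we may take $c>0$ and $|\theta_0-\theta_1|<\pi/(2q)$. The integral is nonnegative for $|\theta-\theta_1|\le\pi/q$. So $h(\theta)\ge c\cos q(\theta-\theta_0)$ for $|\theta-\theta_0|\le\pi/(2q)$, with equality at $\theta_1$.

Now $h(\theta)^{1/q}$ is the length of the segment of $K$ in the direction $e^{-i\theta}$. Hence the petal $c^{1/q}e^{-i\theta_0}P_q$ lies in $K$ and contains the whole segment in the direction $e^{-i\theta_1}$. These petals cover $K$.

This proves (1) for $p>0$. If $p=0$, then $K$ is a $q$-flower for every $q>0$. Having radius one, it contains a rotated copy of $P_q$. For $q<\frac12$ it therefore contains the centered disk of radius $(\cos\pi q)^{1/q}$. Letting $q\to0$ gives $K=P_0$.

**Sufficiency.** For $p=0$ take $A=0$. Now let $p>0$, put $\beta=1/p\in[0,\infty)$, and let $K$ be a $p$-flower.

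*Step 1: the symbol.* For integers $k\ge2$ let $n_k=\lceil k\log^2k\rceil$, and for $x\ge1$ let
$$\alpha(x)=\sup_{k\ge\max(x,2)}\frac{\log^+(1/t_{n_k})}{\log k}.$$
This function is positive, bounded and nonincreasing. It tends to $\beta$, because $t_n$ is monotone and $\log n_k\sim\log n_{k+1}\sim\log k$. For $\operatorname{Re}s\ge0$ define
$$\psi(s)=\exp\int_1^\infty\frac s{s+x}\,\alpha(x)\,\frac{dx}x,\qquad\text{so that}\qquad\frac{s\psi'(s)}{\psi(s)}=\int_1^\infty\frac{s\,\alpha(x)}{(s+x)^2}\,dx.$$
The last expression has modulus at most $\frac\pi2\alpha(1)$, and it lies in $(0,\alpha(1)]$ for $s>0$. Substituting $x=|s|y$ and using dominated convergence, we see that it tends to $\beta$ uniformly as $|s|\to\infty$.

In particular, $\psi$ increases on $[0,\infty)$, grows at most polynomially, and satisfies $|\psi(s)|\ge c\psi(|s|)$. Restricting the defining integral to $[1,k]$ gives
$$\psi(k)\ge\Big(\frac{k+1}2\Big)^{\alpha(k)}\ge\frac c{t_{n_k}},\tag{4.4}$$
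so $\psi(k)\to\infty$.

Let $\Lambda\to\infty$, and integrate $\psi'/\psi$ from $\Lambda$ to $\Lambda|\zeta|$ and then along a circular arc to $\Lambda\zeta$. Uniformly for $\operatorname{Re}\zeta\ge1$ we get
$$\frac{\psi(\Lambda)}{\psi(\Lambda\zeta)}=\frac{\psi(\Lambda)}{\psi(\Lambda|\zeta|)}\,e^{-i\beta\arg\zeta}(1+o(1)),\qquad0<\frac{\psi(\Lambda)}{\psi(\Lambda|\zeta|)}\le|\zeta|^{-\beta}+o(1).$$
The set $P_p$ is star-shaped and contains $\zeta^{-\beta}$ whenever $\operatorname{Re}\zeta\ge1$. Consequently
$$\sup_{\operatorname{Re}s\ge\Lambda}\operatorname{dist}\Big(\frac{\psi(\Lambda)}{\psi(s)},P_p\Big)\to0.\tag{4.5}$$
The same integration shows that $\psi(\Lambda)/\psi(\Lambda\zeta)\to\zeta^{-\beta}$ for each fixed $\zeta$.

*Step 2: the operator and its singular values.* Choose a sequence $(a_j)_{j\ge1}$ dense in $\{a\ne0:aP_p\subseteq K\}$. Then $|a_j|\le1$, and $\bigcup a_jP_p$ is dense in $K$. Put
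$$F_j(s)=\frac1{\psi(s+e^j)},\qquad A=\bigoplus_{j\ge1}a_jT_1(F_j).$$
We have $|F_j(s)|\le C/\psi(\max(|s|,e^j))$, with $C$ independent of $j$.

Fix an integer $m\ge4\alpha(1)$ and let $G=F_j^{1/m}$. For $k\ge1$,
$$|G(i\xi)|\le C\psi(k)^{-1/m}\max\{1,(k/|\xi|)^{1/4}\}.$$
Split $G$ into its parts on $|\xi|\le k$ and $|\xi|>k$. Apply the Hilbert–Schmidt bound in (3.1) to the first part and the norm bound to the second. This gives $s_k(T_1(G))\le C\psi(k)^{-1/m}$. Since $T_1(F_j)=T_1(G)^m$, we obtain $s_{mk}(T_1(F_j))\le C/\psi(k)$, uniformly in $j$.

The blocks with $j>\log k$ have norm at most $C/\psi(k)$. Therefore $s_n(A)\le C/\psi(k)$ whenever $n>mk\log k$. For large $n$, the least $k$ with $n_k\ge n$ satisfies this condition, and (4.4) gives $s_n(A)\le Ct_n$.

Multiplying $A$ by a positive constant does not affect its limit shape. It thus remains to show that $A$ is quasinilpotent with limit shape $K$. Put $\epsilon=\exp(-\Lambda-\sqrt\Lambda)$. We prove that the closure of $\psi(\Lambda)\sigma_\epsilon(A)$ tends to $K$.

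*Step 3: upper bound.* Let $\operatorname{dist}(z,K)\ge\eta>0$. By (4.5), once $\Lambda$ is large in terms of $\eta$,
$$|z-a_j\psi(\Lambda)F_j(s)|\ge\eta/2\qquad\text{for all }j\text{ and all }\operatorname{Re}s\ge\Lambda.$$
Proposition 3.1(1) then gives
$$\|(z/\psi(\Lambda)-A)^{-1}\|\le2\psi(\Lambda)e^\Lambda/\eta<1/\epsilon$$
for large $\Lambda$. So $\psi(\Lambda)\sigma_\epsilon(A)\subseteq K+B(0,\eta)$. As $\psi(\Lambda)\to\infty$, this also shows that $\sigma(A)=\{0\}$.

*Step 4: lower bound.* We claim that for every $z_0$ in a dense subset of $P_p$, there are $\eta>0$ and points $s_\Lambda$ such that, as $\Lambda\to\infty$,
$$\operatorname{Re}s_\Lambda\ge(1+\eta)\Lambda,\qquad\psi(\Lambda)/\psi(s_\Lambda)\to z_0.$$
If $\beta>0$, take $z_0=\zeta^{-\beta}$ with $\operatorname{Re}\zeta>1$, and $s_\Lambda=\Lambda\zeta$. If $\beta=0$, take $z_0\in(0,1)$ and the positive solution of $\psi(s_\Lambda)=\psi(\Lambda)/z_0$. This solution eventually exceeds $2\Lambda$, because $\psi(2\Lambda)/\psi(\Lambda)\to1$.

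Fix $j$ and apply Proposition 3.1(2) to $F_j$ at the point $s_\Lambda-e^j$. It yields
$$\|(a_j/\psi(s_\Lambda)-A)^{-1}\|\ge c\exp\big((1+\eta)\Lambda-e^j\big)>1/\epsilon$$
for large $\Lambda$. Hence $a_jz_0$ is a limit of points of $\psi(\Lambda)\sigma_\epsilon(A)$. The points $a_jz_0$ are dense in the compact set $K$, so Hausdorff convergence follows. Finally, $K$ has radius one, so $\psi(\Lambda)r(\epsilon)\to1$ and $K_\epsilon\to K$. ∎

**Special Cases.** In each case we describe the limit shape under the assumption that it exists.

1. *$Q\in S_p$, with $0<p<\infty$.* The limit shapes are exactly the $p$-flowers. Indeed, $s_n(Q)\le Cn^{-1/p}$, and for the converse we take $t_n=(n\log^2(n+1))^{-1/p}$. If $p<\frac12$, every limit shape contains the centered disk of radius $(\cos\pi p)^{1/p}$. The petal itself shows that this radius is best possible.

2. *$Q$ is trace class.* A closed disk containing $0$ is a union of closed disks with $0$ on their boundaries. So the limit shapes are exactly the compact sets of radius one that are **unions of closed disks containing $0$**. This is the form in which the union of disks proposed in [6] survives. The disks need not be centered at the spectral point.

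3. *$Q$ has rapidly decaying singular values.* If for every $C$ one has $s_n(Q)\le n^{-C}$ for infinitely many $n$, the only limit shape is the centered disk. Equivalently, any other limit shape forces a polynomial lower bound on $s_n(Q)$ for all large $n$.

4. *$Q$ is compact.* Taking $t_n=1/\log(n+1)$, we obtain every compact star-shaped set of radius one. For example, a square centered at $0$ occurs. It is not a $p$-flower for finite $p$, since no such petal can reach a corner from inside. So a square forces $s_n(Q)=n^{-o(1)}$.

## 5. Operators without a Limit Shape

For finite rank operators the limit shape exists and is a disk. We now show that the existence of the limit cannot be deduced from any weaker bound on the singular values.

**Theorem 5.1.** *For every positive nonincreasing sequence $t_n\to0$, there is a quasinilpotent operator $A$ with $s_n(A)\le t_n$ for all $n$ that has the following property. The subsequential limits of $K_\epsilon$ as $\epsilon\to0$ are exactly the compact connected sets of radius one that contain $0$.*

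*Proof.* Every subsequential limit is such a set. By separability, choose a sequence $(X_k)$ of such sets having each of them as a subsequential limit. We construct $A=\bigoplus B_k$ from nilpotent matrices, one block at a time.

Let $d$ be the total size of $B_1,\dots,B_{k-1}$, and put $n=d+2$. Let $\phi$ be a holomorphic covering map of $\mathbb D$ onto $X_k+B(0,1/k)$, with $\phi(0)=0$. Let $T=T^{(m)}(\phi)$, let $J$ be the $n\times n$ upper triangular nilpotent Jordan block, and let $e$ denote the first basis vector in either space. Set
$$B_k=\begin{pmatrix}cT&c\,ee^*\\0&aJ\end{pmatrix}.$$
We choose the parameters $a>0$, $m$ and $c=c_k>0$ in that order. First take $2a\le\min(t_{d+n},c_{k-1}/k)$, with $c_0=1$.

Fix $m$ and let $c\to0$. The leading term of $(c\zeta-aJ)^{-1}$ is $a^{n-1}(c\zeta)^{-n}J^{n-1}$, and the earlier blocks have resolvent norm $O(c^{-d})$. Block inversion therefore gives
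$$c^na^{1-n}\big\|(c\zeta-B_1\oplus\dots\oplus B_k)^{-1}\big\|\to\Phi_m(\zeta):=|\zeta|^{-n}\big(1+\|(\zeta-T)^{-1}e\|^2\big)^{1/2},$$
uniformly outside each neighborhood of $\zeta=0$.

The vector $(\zeta-T)^{-1}e$ consists of the first $m$ Taylor coefficients of $1/(\zeta-\phi)$. If $\operatorname{dist}(\zeta,X_k)\ge2/k$, this gives $\Phi_m(\zeta)\le D:=k^n(1+k)$ for every $m$. If $\zeta\in X_k\setminus\{0\}$, then $1/(\zeta-\phi)$ has a pole in $\mathbb D$, so $\Phi_m(\zeta)\to\infty$ as $m\to\infty$.

Choose a finite $1/k$-net of $X_k$ consisting of points of $X_k\setminus\{0\}$. Take $m$ so large that $\Phi_m>3D$ on this net, and put $\epsilon_k=c^na^{1-n}/(2D)$. For small $c$, the set $c^{-1}\sigma_{\epsilon_k}(B_1\oplus\dots\oplus B_k)$ contains the net and lies within $2/k$ of $X_k$. We also require $\epsilon_k\le c/k$ and $3c\le\min(a,t_{d+n+m})$.

The matrix $B_k$ differs from a matrix of rank less than $n$ and norm $a$ by at most $3c$ in norm. So its first $n$ singular values are at most $2a\le t_{d+n}$, and the others are at most $t_{d+n+m}$. It follows that $s_j(A)\le t_j$ for all $j$. The blocks are nilpotent and their norms tend to zero, so $A$ is quasinilpotent.

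All blocks after the $k$-th have norm at most $c_k/k$, so their $\epsilon_k$-pseudospectra lie in $B(0,2c_k/k)$. Thus the Hausdorff distance from $c_k^{-1}\sigma_{\epsilon_k}(A)$ to $X_k$ is at most $2/k$. Since $\epsilon_k\to0$, the theorem follows. ∎

An operator belongs to every two-sided ideal containing a compact operator with larger singular values. Hence every ideal that contains an operator of infinite rank contains an operator as in Theorem 5.1.

## 6. Schatten Class Operators

We now give the counterpart, for quasinilpotent operators in $S_p$, of the finite rank size bound in [6, Theorem 6.1]. Define
$$\mathcal R_p(\ell)=\sup\{\|(I-A)^{-1}\|:\ A\text{ quasinilpotent},\ \|A\|_p^p\le\ell\},\qquad\gamma_p=\sup_{a>0}\frac{ae^{-pa}}{1-e^{-2a}}.$$
The function being maximized equals $ae^{(1-p)a}/(2\sinh a)$. Hence $\gamma_p=\frac12$ for $p\ge1$, while $\gamma_p>\frac12$ for $p<1$.

**Theorem 6.1.** *For $1\le p<\infty$ and $\ell\ge1$,*
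$$\tfrac3{10}\,p\,e^{\ell/2}\le\mathcal R_p(\ell)\le9p\,e^{\ell/2}.$$
*For $0<p<1$ there is a constant $C_p$ such that, for all $\ell\ge0$,*
$$C_p^{-1}e^{\gamma_p\ell}\le\mathcal R_p(\ell)\le C_pe^{\gamma_p\ell}.$$
*In particular, the least admissible $a_p$ in (2.2) is $\gamma_p$.*

*Proof.* Let $f$ and $\kappa$ be as in Lemma 2.4. We have $\int_0^\infty p^2r^{p-1}\log^+(s/r)\,dr=s^p$ and $\log(1+\kappa/r)\le\kappa+\log^+(1/r)$. Integrating (2.3) therefore gives, for $R>0$,
$$\frac{p^2}{2\pi}\int_{|z|<R}\log^+|f(z)|\,|z|^{p-2}\,d^2z\le\|A\|_p^p+p\kappa R^p+1.\tag{6.1}$$

**Case 1: $p\ge1$.**

*Upper bound.* The map $\zeta\mapsto\zeta^{2/p}$ is injective on $B(1,1)$, and its image lies in $0<|z|<4^{1/p}$. Apply the area mean value inequality to $\log^+|f(\zeta^{2/p})|$, change variables, and use (6.1):
$$\log^+|f(1)|\le\frac{p^2}{4\pi}\int_{|z|<4^{1/p}}\log^+|f(z)|\,|z|^{p-2}\,d^2z\le\tfrac12\|A\|_p^p+2p\kappa+\tfrac12.$$
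Take $\kappa=1/(2p)$ and the supremum over $x,y$. The bound follows, since $2e^{3/2}<9$.

*Lower bound.* Let $F(s)=(2/(1+s))^{2/p}$ and $A=T_{\ell/2}(F)$. By parts (1) and (3) of Proposition 3.1, $A$ is quasinilpotent and $\|A\|_p^p\le\ell$. Apply part (2) with $s_0=z=1$. Under the substitution $\zeta=(1-s)/(1+s)$ the symbol becomes $(1+\zeta)^{2/p}$, so
$$E^2=\sum_{k\ge1}\binom{2/p}k^2\le\frac4{p^2}\sum_{k\ge1}\frac1{k^2}=\frac{2\pi^2}{3p^2}.$$
For $\ell\ge1$ this gives $(e^\ell-1)^{1/2}/E\ge\frac3{10}pe^{\ell/2}$.

**Case 2: $p<1$.** We replace the mean value inequality by a weighted quadrature inequality, in the spirit of [15].

The supremum defining $\gamma_p$ is attained at some $a>0$. With $b=e^{-a}$, we have $\gamma_p=ab^p/(1-b^2)$, and the critical point equation is
$$a\big(p(1-b^2)+2b^2\big)=1-b^2.\tag{6.2}$$
Equivalently, $p=1+1/a-\coth a$. Since $1/a>1/\sinh a$, this implies $p>2b/(1+b)$. Define
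$$\phi(\zeta)=\frac\zeta b\Big(\frac{1-b^2}{1-b\zeta}\Big)^{2/p}.$$
Then $\phi(b)=1$, and $\operatorname{Re}(\zeta\phi'/\phi)\ge1-2b/(p(1+b))>0$ on $\overline{\mathbb D}$. So $\phi$ is univalent in a neighborhood of $\overline{\mathbb D}$. Let $\Omega=\phi(\mathbb D)$ and
$$d\nu=\gamma_p\frac{p^2}{2\pi}|z|^{p-2}\mathbf 1_\Omega\,d^2z.$$

*Upper bound.* Define $V=0$ outside $\Omega$, and for $|\zeta|<1$ define
$$V(\phi(\zeta))=\frac{a(1-b^2)|\zeta|^p}{|1-b\zeta|^2}-a\,\frac{1-b^2|\zeta|^2}{|1-b\zeta|^2}+\log\Big|\frac{1-b\zeta}{\zeta-b}\Big|.$$
The first term is $\gamma_p|\phi(\zeta)|^p$, and the second is harmonic. The sum vanishes at $\zeta=0$ and on $|\zeta|=1$. By (6.2), its normal derivative also vanishes on $|\zeta|=1$. Hence $\Delta V=2\pi(\nu-\delta_1)$. As $V$ has compact support, it is the logarithmic potential of $\nu-\delta_1$. Using $V(0)=0$, we get
$$V(\mu)=\int\log|1-\mu/z|\,d\nu(z)-\log|1-\mu|.\tag{6.3}$$

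We claim that $V\ge0$. Let $\rho=|\zeta|\in(0,1)$ and $Y=(1-b^2)(1-\rho^2)/|1-b\zeta|^2$. Then $V(\phi(\zeta))/Y$ is the sum of $-\log(1-Y)/(2Y)$ and a function of $\rho$ alone. It increases with $Y$, so it suffices to consider $\zeta=-\rho$. There,
$$\rho^{-p}(1+b\rho)^2\,V(\phi(-\rho))=a(1-b^2)+\rho^{-p}W(\rho),\tag{6.4}$$
where
$$W(\rho)=(1+b\rho)^2\eta-a(1-b^2\rho^2),\qquad\eta=\log\frac{1+b\rho}{\rho+b}\in[0,a].$$
Note that
$$\frac{d\eta}{d\rho}=-\frac{1-b^2}{(1+b\rho)(\rho+b)},\qquad\frac{\sinh\eta}{\sinh a}=\frac{b(1-\rho^2)}{(1+b\rho)(\rho+b)}.$$
Differentiating $W$ and using (6.2), we find
$$\rho W'-pW=(1+b\rho)\big(p-(2-p)b\rho\big)\Big(a\,\frac{\sinh\eta}{\sinh a}-\eta\Big).$$
The middle factor is positive because $p>2b/(1+b)$. The last factor is nonpositive by convexity of $\sinh$. So (6.4) is nonincreasing in $\rho$. It vanishes at $\rho=1$, which proves the claim.

Let $\mu_j$ be the eigenvalues from the proof of Lemma 2.4. Since $A$ is trace class and quasinilpotent, the product formula for Fredholm determinants gives $1-f(z)=\prod(1-\mu_j/z)$. Apply $V\ge0$ in (6.3) to each $\mu_j$ and sum. Summation and integration can be interchanged because
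$$\sum_j\int\log(1+|\mu_j/z|)\,d\nu\le C\sum_j|\mu_j|^p<\infty.$$
We obtain $\log|1-f(1)|\le\int\log|1-f|\,d\nu$. Now take unit vectors $x,y$, replace $x$ by $\omega x$, average over $|\omega|=1$, and use (6.1):
$$\log^+|f(1)|\le\int\log^+|f|\,d\nu\le\gamma_p\|A\|_p^p+C.$$

*Lower bound.* Let $A=T^{(n)}(\phi)=T^{(n)}(\zeta)\,T^{(n)}(\phi/\zeta)$. This matrix is nilpotent, and (3.2) gives
$$\|A\|_p^p\le nb^{-p}(1-b^2)=na/\gamma_p.$$
The only singularity of $1/(1-\phi)$ in $\overline{\mathbb D}$ is a simple pole at $b$. Its Taylor coefficient of index $n-1$ therefore has modulus at least $ce^{na}$ for large $n$. This coefficient is an entry of $(I-A)^{-1}$. Taking $n=\lfloor\gamma_p\ell/a\rfloor$ proves the bound for large $\ell$. For bounded $\ell$, use $\mathcal R_p(\ell)\ge1$. ∎

Since $(z-A)^{-1}=z^{-1}(I-A/z)^{-1}$, the theorem gives the exact asymptotic size of the largest pseudospectrum. For fixed $0<p<\infty$, as $\epsilon\to0$,
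$$\sup\{r(\epsilon):\ A\text{ quasinilpotent},\ \|A\|_p\le1\}\sim\Big(\frac{\gamma_p}{\log(1/\epsilon)}\Big)^{1/p}.$$

**Open Questions.** Theorem 4.1 classifies limit shapes but gives no criterion for their existence, and by Theorem 5.1 an upper bound on the singular values cannot supply one. Which structural assumptions, for instance on the kernel of a Volterra integral operator, guarantee convergence?

We have also treated only isolated spectral points. When eigenvalues accumulate at $\lambda$, the resolvent has singularities on every small scale, and the proof of necessity does not apply. It would be interesting to find the corresponding classification in terms of the distribution of those eigenvalues.

## References

1. V. Azarin, *Growth Theory of Subharmonic Functions*, Birkhäuser, 2009.
2. O. F. Bandtlow, Estimates for norms of resolvents and an application to the perturbation of spectra, *Math. Nachr.* 267 (2004), 3–11.
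3. T. Carleman, Zur Theorie der linearen Integralgleichungen, *Math. Z.* 9 (1921), 196–217.
4. L. T. Dechevski and L. E. Persson, Sharp generalized Carleman inequalities with minimal information about the spectrum, *Math. Nachr.* 168 (1994), 61–77.
5. I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.
6. F. Gong, O. Meyerson, J. Meza, M. Stoiciu and A. Ward, Explicit bounds for the pseudospectra of various classes of matrices and operators, arXiv:1505.05931.
7. A. Güven and O. F. Bandtlow, Quantitative spectral perturbation theory for compact operators on a Hilbert space, arXiv:2005.13891.
8. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1995.
9. B. Ya. Levin, *Lectures on Entire Functions*, AMS, 1996.
10. A. Maqbool and A. Raza, Resolvent estimates in variable-exponent Schatten classes: optimal coefficients in the Hilbert–Schmidt limit, arXiv:2611.38647.
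11. E. Milman, V. Milman and L. Rotem, Reciprocals and flowers in convexity, in *Geometric Aspects of Functional Analysis*, Springer, 2020.
12. O. Nevanlinna, *Meromorphic Functions and Linear Algebra*, AMS, 2003.
13. A. Pal and D. V. Yakubovich, Infinite-dimensional features of matrices and pseudospectra, arXiv:1609.08325.
14. S. C. Reddy, Pseudospectra of Wiener–Hopf integral operators and constant-coefficient differential operators, *J. Integral Equations Appl.* 5 (1993), 369–403.
15. M. Sakai, *Quadrature Domains*, Lecture Notes in Math. 934, Springer, 1982.
16. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.
17. L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.
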